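# A SHORT PROOF OF COMPLETE CONVERGENCE FOR FUNCTIONAL REGRESSION ON A NONSTATIONARY MIXTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspirot, Belzarena, Perera and Bazzano [2] state that the functional Nadaraya–Watson estimator converges completely when the regressors form a nonstationary mixture. This note gives a short proof from the definition of strong mixing, with no Fuk–Nagaev inequality, coupling or covariance sum. We assume power-law small ball probabilities with least exponent $\delta$, convergent regime frequencies, a nondegenerate limit for the denominator, mixing of order $a>1$ and bounded moments of order $p>2$. The bandwidth must satisfy $nh_n^\delta\geqslant n^\gamma$ for some $\gamma>\frac2{a+1}+\frac1{p-1}$. The corresponding condition is left unspecified in [2]. We show that, for nonincreasing bandwidths and the usual kernels, the key lemma of [2] already forces ours. The three hypotheses of [2] on joint distributions are not needed.

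**Keywords.** Functional regression, complete convergence, strong mixing, nonstationary mixture.

## 1. Introduction and Motivation

The delay that a video stream would suffer on a network path can be predicted from the spacing of a few probe packets. In [2] this prediction is a regression whose regressor is a distribution function. Since the competing traffic switches between regimes, the observations are dependent and their law changes with time. The main result of [2], its Theorem 1, says that the kernel estimator still converges completely to the regression function.

The argument in [2] finds the limiting means of the numerator and the denominator, and then a rate for the fluctuations of each. Both steps rest on lemmas of Ferraty, Goia and Vieu [3]. The theorem itself asserts no rate, and our aim is to prove it directly.

Section 2 reviews earlier work and Section 3 sets out the model and the idea. Section 4 contains the whole proof and quotes no result on mixing or kernel estimation. Section 5, which the proof does not use, compares our hypotheses with those of [2]. Section 6 concludes.

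## 2. Related works

Three lines of work are close to this note.

(1) *Kernel regression under strong mixing.* The stationary case is due to [3]; see also [4]. The standard proof bounds a sum of covariances through joint small ball probabilities. It then applies Rio's Fuk–Nagaev inequality [12], which is proved by blocking and coupling. Recently, Matsuoka and Torrent [10] obtained rates for the local linear estimator with heterogeneous data, again under joint small ball conditions. Lovas and Tukora [9] treated median-of-means estimators through another inequality of [12].

(2) *Martingale approximation.* Conditioning on the distant past is the idea behind McLeish's mixingales [11]. Agarwal and Duchi [1] split a mixing sum into martingales along residue classes and a remainder. Laïb and Louani [7] use one-step martingales for functional regression with ergodic data.

(3) *Exponential bounds.* Compensating an exponential by conditional means is a device used by Freedman [5]. Combining residue classes by convexity is Hoeffding's method for finitely dependent sums [6].

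Our Lemma 2 is assembled from the ideas in (2) and (3), and none of them is new. What we add is a one-sided form of the bound, together with the observation that this form alone gives the theorem.

## 3. Problem formulation and solution proposed

The model of [2] is
$$Y_i=\Phi(X_i)+\varepsilon_i,\qquad X_i=\varphi(\xi_i,Z_i),\qquad i\geqslant1.$$
Here $X_i$ lies in a seminormed space, and $\varepsilon_i$ is real, centered and independent of $X_i$. The regime $Z_i\in\{z_1,\dots,z_m\}$ is independent of $\xi_i$, as in the proof of [2, Lemma 1]. For each $k$, the law of $\varphi(\xi_i,z_k)$ does not depend on $i$.

At a fixed point $x$ the estimator is
$$\widehat\Phi_n(x)=\frac{\sum_i K_iY_i}{\sum_i K_i},\qquad K_i=K\Big(\frac{\|X_i-x\|}{h_n}\Big),$$
where sums over $i$ run from $1$ to $n$. Complete convergence means that $\sum_nP(|\widehat\Phi_n(x)-\Phi(x)|\geqslant\eta)<\infty$ for all $\eta>0$. We count a vanishing denominator as part of this event.

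Our starting point is to clear the denominator. If both sums
$$\sum_iK_i\big(\pm(Y_i-\Phi(x))-\eta\big)\tag{1}$$
are negative, then $|\sum_iK_i(Y_i-\Phi(x))|<\eta\sum_iK_i$. The denominator is then positive and $|\widehat\Phi_n(x)-\Phi(x)|<\eta$. So it is enough to show that a sum with a clearly negative mean is rarely nonnegative.

## 4. Theoretical results

### 4.1. Hypotheses

Let $\mathcal F_j=\sigma(X_i,Y_i:i\leqslant j)$, which is trivial for $j\leqslant0$. The strong mixing coefficient $\alpha(\ell)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $j$, all $A\in\mathcal F_j$ and all $B\in\sigma(X_i,Y_i:i\geqslant j+\ell)$.

**(H1)** For each $k$ there are $\delta_k,c_k>0$ such that
$$F_k(r):=P(\|\varphi(\xi_1,z_k)-x\|\leqslant r)\sim c_kr^{\delta_k}\qquad(r\to0).$$
We write $\delta=\min_k\delta_k$ and $N=N_n=nh_n^\delta$.

**(H2)** For each $k$, the averages $\frac1n\sum_iP(Z_i=z_k)$ converge to a limit $p_k$.

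**(H3)** The kernel $K$ is Borel, vanishes outside some interval $[0,\theta]$ and is Riemann integrable on it, hence bounded. Moreover,
$$C_\delta:=c\,\delta\int_0^\theta K(v)v^{\delta-1}dv>0,\qquad\text{where } c=\sum_{k:\,\delta_k=\delta}p_kc_k.$$

**(H4)** For some $a>1$ and $p>2$, we have $\alpha(\ell)=O(\ell^{-a})$ and $\sup_iE|Y_i|^p<\infty$.

**(H5)** We have $h_n\to0$, and $N\geqslant n^\gamma$ for all large $n$, where
$$\gamma>\gamma_*:=\frac2{a+1}+\frac1{p-1}.$$

*Remark.* (H1) and (H2) are conditions (6) and (9) of [2]. The constant $C_\delta$ is the limit of the normalized denominator there. The proof in [2] divides by it, so it tacitly assumes $C_\delta\neq0$, and the sign of $K$ is immaterial. Conditions (5), (7) and (10) of [2] are dropped.

*Remark.* For the kernel, the mixing of $(X_i,Y_i)$ and the law of $Y$, the paper [2] refers to [3]. It also imposes relations among $a$, $p$, $\delta$ and $h_n$ without writing them out. (H3)–(H5) are our explicit version of these assumptions. We have not checked them against the printed conditions of [3]. Section 5 justifies (H5) without relying on that text.

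### 4.2. Complete convergence

The first lemma reproves the limit of the mean denominator found in [2].

**Lemma 1.** *If (H1)–(H3) hold and $h_n\to0$, then $\sum_iEK_i\sim C_\delta N$ and $\sum_iE|K_i|=O(N)$.*

*Proof.* For every $v>0$,
$$\frac1N\sum_iP(\|X_i-x\|\leqslant vh_n)=\sum_{k=1}^m\frac{F_k(vh_n)}{h_n^\delta}\cdot\frac1n\sum_iP(Z_i=z_k)\longrightarrow cv^\delta.$$
Taking $v=\theta$ gives the second claim. The display is also the first claim for the kernel $1_{[0,v]}$. The limit extends to step functions by linearity, and to $K$ by enclosing it between step functions. □

**Lemma 2.** *Let $D_i$ be a square integrable function of $(X_i,Y_i)$, for $1\leqslant i\leqslant n$. Suppose that $\sum_iE(D_i+D_i^2)\leqslant-3t$ with $t>0$. Then for every integer $\ell\geqslant1$,*
$$P\Big(\sum_iD_i\geqslant0\Big)\leqslant e^{-t/\ell}+\frac{e\,n\,\alpha(\ell)}t+\frac1t\sum_iE(D_i-1)_+.$$

*Proof.* Put
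$$G_i=e^{\min(D_i,1)},\qquad V_i=1-E(G_i\mid\mathcal F_{i-\ell}).$$
Since $e^{\min(u,1)}\leqslant1+u+u^2$ for all real $u$, we have $\sum_iEV_i\geqslant3t$. The three sums
$$S_1=\sum_i\big(\min(D_i,1)+V_i\big),\qquad S_2=\sum_i(EV_i-V_i),\qquad S_3=\sum_i(D_i-1)_+$$
add up to $\sum_iD_i+\sum_iEV_i$. Hence, if $\sum_iD_i\geqslant0$, one of them is at least $t$. We apply Markov's inequality to $e^{S_1/\ell}$, $(S_2)_+$ and $S_3$. It remains to bound the means of the first two.

The variable $G_ie^{V_i}$ is $\mathcal F_i$-measurable, and
$$E(G_ie^{V_i}\mid\mathcal F_{i-\ell})=(1-V_i)e^{V_i}\leqslant1.$$
Let $\Pi_r$ be the product of these variables over the indices $i\leqslant n$ with $i\equiv r\pmod\ell$. Removing factors by conditioning, starting from the last, gives $E\Pi_r\leqslant1$. By the inequality between geometric and arithmetic means,
$$Ee^{S_1/\ell}=E\big[(\Pi_1\cdots\Pi_\ell)^{1/\ell}\big]\leqslant\frac{E\Pi_1+\dots+E\Pi_\ell}\ell\leqslant1.$$

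Next, the event $A=\{V_i<EV_i\}$ belongs to $\mathcal F_{i-\ell}$, and $0<G_i\leqslant e$. Therefore
$$E(EV_i-V_i)_+=\operatorname{Cov}(1_A,G_i)=\int_0^e\operatorname{Cov}(1_A,1_{\{G_i>u\}})\,du\leqslant e\,\alpha(\ell).$$
Summing over $i$ gives $E(S_2)_+\leqslant e\,n\,\alpha(\ell)$. □

**Theorem 1.** *Assume (H1)–(H5), and let $\Phi$ be continuous at $x$. Then $\widehat\Phi_n(x)$ converges completely to $\Phi(x)$.*

*Proof.* Fix $\eta>0$ and a sign in (1), and let $T_i$ be the terms of that sum. By Section 3, it suffices to prove that $P(\sum_iT_i\geqslant0)$ is summable in $n$.

On the event $K_i\neq0$ we have $|\Phi(X_i)-\Phi(x)|\leqslant b_n$, where the $b_n$ are constants tending to $0$. Also $E(K_i\varepsilon_i)=0$. By Lemma 1,
$$\sum_iET_i\leqslant b_n\sum_iE|K_i|-\eta\sum_iEK_i=(-\eta C_\delta+o(1))N.$$
The errors $\varepsilon_i=Y_i-E(Y_i\mid X_i)$ are bounded in $L^p$, and $|T_i|\leqslant|K_i|(|\varepsilon_i|+b_n+\eta)$. Since $\varepsilon_i$ is independent of $K_i$ and $K$ is bounded, Lemma 1 also gives
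$$\sum_iET_i^2=O(N),\qquad\sum_iE|T_i|^p=O(N).$$

By (H5) we can choose $\lambda>\frac2{a+1}$ and $\mu>\frac1{p-1}$ with $\lambda+\mu<\gamma$. Set
$$M=n^\mu,\qquad\ell=\lceil n^\lambda\rceil,\qquad D_i=\frac{T_i}M,\qquad t=\frac{\kappa N}M,\quad\text{where }\kappa=\frac{\eta C_\delta}4.$$
For large $n$,
$$\sum_iE(D_i+D_i^2)\leqslant(-4\kappa+o(1))\frac NM+O\Big(\frac N{M^2}\Big)\leqslant-3t.$$
Lemma 2 and the inequality $(u-1)_+\leqslant|u|^p$ now give
$$P\Big(\sum_iT_i\geqslant0\Big)\leqslant\exp\Big(-\frac{\kappa N}{M\ell}\Big)+O\Big(\frac{nM\alpha(\ell)}N\Big)+O(M^{1-p}).\tag{2}$$
Since $N/M\geqslant n^{\gamma-\mu}\geqslant n^\lambda$, the right side is at most
$$\exp\big(-\tfrac\kappa2n^{\gamma-\lambda-\mu}\big)+O\big(n^{1-(a+1)\lambda}\big)+O\big(n^{-(p-1)\mu}\big).$$
Each term is summable by the choice of $\lambda$ and $\mu$. □

*Remark.* If the errors are uniformly bounded, take $M$ to be a large constant. Then $D_i\leqslant1$, and the last term of (2) disappears. The lower bound in (H5) can then be relaxed to $N/\log^2n\to\infty$ under geometric mixing, with $\ell$ a large multiple of $\log n$. It can be relaxed to $N/\log n\to\infty$ if some $\alpha(\ell)$ vanishes.

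*Remark.* The mixing rate can be imposed on $(\xi_i,\varepsilon_i)$ instead, if this sequence is independent of $(Z_i)$ and each $\varepsilon_i$ is independent of $\xi_i$. The proof then applies conditionally on $(Z_i)$. For fixed $\rho>0$, the bound (2) is uniform over paths in which at least $\rho n$ of the first $n$ regimes have exponent $\delta$. So the conclusion holds whenever the other paths have summable probability. This is automatic if all $\delta_k$ are equal.

## 5. Examples

### 5.1. The denominator

The condition $C_\delta>0$ cannot be omitted. Let the $\xi_i$ be independent and uniform on $[0,1]$, and let $\varphi(\xi,z_k)=\xi^{1/k}$ for $k=1,2$. Take $x=0$, $Y_i=0$, $h_n=n^{-2/3}$ and $Z_i=z_2$ for all $i$. Then $N=n^{1/3}$, and all the other hypotheses hold with $a$ and $p$ large. But $nh_n^2\to0$, so the denominator vanishes with probability tending to one.

### 5.2. The bandwidth

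Theorem 1 of [2] is stated under the assumptions of Lemma 2 of that paper. These include $h_n\to0$ and $N/\log n\to\infty$. With $y_n=u\sqrt{N\log n}$, that lemma asserts that for some $u>0$,
$$\sum_nP\Big(\Big|\sum_i(\zeta_i-E\zeta_i)\Big|>y_n\Big)<\infty\quad\text{for }\zeta_i=K_i\text{ and for }\zeta_i=K_iY_i.\tag{3}$$

The usual route to (3) requires (H5). Indeed, the Fuk–Nagaev bound (see the appendix of [4]) has the remainder $nr^{-1}(r/y_n)^q$, with $r\geqslant1$ and $q=(a+1)p/(a+p)$. If this remainder is summable, then $q>2$ because $N=o(n)$, and $y_n^2\geqslant n^{2/q}$ for large $n$. This implies (H5), since
$$\frac2q-\gamma_*=\frac{1-2/q}{p-1}>0.$$

For monotone bandwidths no other route can avoid (H5). The next statement assumes $K\geqslant1_{[0,1]}$. After rescaling, this covers every nonnegative kernel in (H3) that is continuous and positive at $0$, including the one used in [2].

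**Proposition 1.** *Fix $a>1$, $p>2$, $\delta>0$ and a kernel as in (H3) with $K\geqslant1_{[0,1]}$. Let $h_n\to0$ be nonincreasing, with $N/\log n\to\infty$. If (H5) fails, then (3) fails for every $u>0$ in some stationary model that satisfies (H1)–(H4) and conditions (5)–(10) of [2].*

*Proof.* As $\gamma_*<\frac2{a+1}+\frac1{p-2}$, there is $\gamma>\gamma_*$ with $\gamma<\frac2{p-2}$ or $\gamma<\frac4{a+1}$. We have $N_n<n^\gamma$ infinitely often. By monotonicity of $h_n$, the set $J=\{n:N_n\leqslant2n^\gamma\}$ contains infinitely many integer intervals $[n_0,2n_0]$. Hence $\sum_{n\in J}1/n=\infty$.

We take $m=1$, $\Phi=0$ and $x=0\in\mathbb R$, so conditions (5), (9) and (10) of [2] are trivial. Let the $U_i$ be independent and uniform on $[0,1]$. Below, $n\to\infty$ within $J$.

*Case $\gamma<2/(p-2)$.* Choose $s>p$ with $\gamma(s-2)<2$, and let $X_i=U_i^{1/\delta}$. Independently, take i.i.d. symmetric errors with $P(|\varepsilon_i|>y)=y^{-s}$ for $y\geqslant1$. All the required hypotheses hold.

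Lévy's inequality [8, Proposition 2.3] states that $P(\max_i|\zeta_i|>y)\leqslant2P(|\sum_i\zeta_i|>y)$ for independent symmetric variables. Since $P(|K_iY_i|>y_n)\geqslant(N/n)y_n^{-s}$, it gives
$$P\Big(\Big|\sum_iK_iY_i\Big|>y_n\Big)\geqslant\tfrac12\big(1-e^{-Ny_n^{-s}}\big)\geqslant\frac1{4n}$$
for large $n\in J$. So (3) fails.

*Case $\gamma<4/(a+1)$.* Take $\varepsilon_i=0$. Let $(\tau_j)_{j\in\mathbb Z}$ be i.i.d. and independent of $(U_i)$, with $P(\tau_j>y)=y^{-a-1}$ for $y\geqslant1$. Put $b=(a-1)/2$ and
$$R_i=\max\{\tau_j^b:j\leqslant i<j+\tau_j\},\qquad X_i=(U_i/R_i)^{1/\delta}.$$
We have $ER_i^2\leqslant E(\tau_0^{2b}\lceil\tau_0\rceil)<\infty$. As $r\to0$, monotone convergence gives
$$P(X_i\leqslant r)\sim r^\delta ER_i,\qquad P(X_i\leqslant r,\ X_j\leqslant r)\sim r^{2\delta}E(R_iR_j)\quad(i\neq j).$$
These are conditions (6) and (7) of [2]. Discarding all $\tau_j$ with $j\leqslant k$ makes $(X_i)_{i\geqslant k+\ell}$ independent of $\mathcal F_k$. It changes that sequence with probability at most $\sum_{d\geqslant\ell}d^{-a-1}$. Thus $\alpha(\ell)=O(\ell^{-a})$.

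Suppose that (3) holds. Let $L=\lceil n^{2/(a+1)}\rceil$ and $\nu=\min(L,N)$, so that $y_n=o(\nu)$. For $1\leqslant j\leqslant n/2$ consider the independent events $A_j=\{L\leqslant\tau_j\leqslant2L\}$, whose probability is of order $n^{-2}$. Given $A_j$, both of the following hold with probability tending to one, uniformly in $j$.

(i) *The $K_i$ with $i\notin[j,j+2L)$ sum to at least $\sum_iEK_i-y_n-\nu/4$.* Without conditioning, this follows from (3) and Markov's inequality, since the omitted terms have total mean $O(LN/n)=o(\nu)$. On the event $\tau_j\leqslant2L$, whose probability tends to one, the retained terms do not depend on $\tau_j$. So the claim also holds given $A_j$.

(ii) *The other $K_i$ sum to at least $\nu/2$.* Their sum is at least the number of $i\in[j,j+L)$ with $U_i\leqslant L^bN/n$. This number is binomial and independent of $A_j$. Its mean is at least $\nu$, because $L^{b+1}\geqslant n$.

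Hence, given $A_j$, we have $\sum_i(K_i-EK_i)>y_n$ with probability at least $1/2$ for large $n\in J$. By Bonferroni's inequality, the unconditional probability is at least
$$\tfrac12\sum_jP(A_j)-\Big(\sum_jP(A_j)\Big)^2.$$
This is of order $1/n$, which contradicts (3). □

## 6. Conclusions

Under (H1)–(H5), the complete convergence theorem of [2] follows from one elementary tail bound, applied after clearing the denominator. Dependence enters only through the mixing coefficient at a single lag for each $n$. This is why the covariance computation and the hypotheses on pairs of observations can be removed. We do not obtain the intermediate rate (3), which the theorem neither asserts nor needs.
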